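# The Pass Complexity of StreamGreedy on Cyclic Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

StreamGreedy (Gomes & Krause, 2010) maximizes a monotonic submodular function by holding $k$ of $n$ streamed items and exchanging one at a time. We determine how many passes it needs when items arrive singly in a fixed, worst-case cyclic order.

Suppose every improving exchange is made, as in the published pseudocode. For $k\ll n\le k^2/2$, the worst-case approximation ratio is $(1+o(1))k/n$ after one pass, and it is still $(1+o(1))k/n$ after $(n/k)^{k/7}$ passes. The published guarantee therefore fails for this rule. Exponentially long stalls also occur for exemplar clustering and Gaussian process information gain, on high-dimensional data sets of polynomial size.

Suppose instead that an exchange must gain at least $\eta$, as the published proof assumes. As $k\to\infty$ and $k\eta/\mathrm{OPT}\to0$, reaching a fixed fraction $\alpha<1/2$ of the optimum takes $(c(\alpha)+o(1))\,\mathrm{OPT}/(k\eta)$ passes in the worst case, where $c(\alpha)=\frac14\ln\frac1{1-2\alpha}-\frac\alpha2$.

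## 1. Introduction

A simple way to summarize a large data set is to keep $k$ exemplars, cycle through the data, and exchange an exemplar for the current item whenever this helps. Gomes & Krause (2010) proposed this method, StreamGreedy, for clustering and sparse Gaussian process (GP) regression. Their main theorem states that, for a monotonic submodular utility bounded by $B$, it obtains half the optimal value, less $k\eta$, within $B/\eta$ passes.

Badanidiyuru et al. (2014) showed that the quality of a single pass can deteriorate without bound as $k$ grows. Additional passes are regarded as the remedy (see Buschjäger et al., 2020). This is plausible, because any set that no exchange improves has at least half the optimal value.

We show that the remedy depends on a detail in which the published algorithm and its analysis differ. The algorithm makes every improving exchange, and uses $\eta$ only to decide when to stop. We construct streams on which this rule changes its solution constantly, yet for exponentially many passes does essentially no better than the guarantee of a random subset. Similar streams exist for exemplar clustering and GP information gain, two of the objectives for which the method was designed.

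The analysis assumes that each exchange gains at least $\eta$. For that rule, with large $k$ and small $k\eta/\mathrm{OPT}$, we find the worst-case number of passes needed for any fixed ratio below $1/2$, including the leading constant. In this regime the bound $B/\eta$ can be improved by a factor of order $k$, and by no more.

## 2. Problem statement

Let $\mathcal V$ be a set of $n>k$ elements. Let $F$ be a monotonic submodular function on $\mathcal V$ with $F(\emptyset)=0$, which can be evaluated exactly. We write
$$F(e\mid\mathcal A)=F(\mathcal A+e)-F(\mathcal A),\qquad \mathrm{OPT}=\max_{|\mathcal A|\le k}F(\mathcal A),$$
and assume $\mathrm{OPT}>0$.

The stream $b_1,b_2,\dots$ repeats one fixed permutation of $\mathcal V$, and each repetition is a *pass*. This is the model of Gomes & Krause with blocks of size one and waiting time $\rho=n$. Lower bounds for it are therefore lower bounds in their general model.

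## 3. Examples of utility functions

**Weighted coverage.** Each element covers a subset of a finite collection of nonnegatively weighted *features*, and $F(\mathcal A)$ is the total weight covered by $\mathcal A$. Equivalently, the elements are subsets of a finite measure space, and $F$ is the measure of their union.

**Exemplar clustering.** For $\mathcal V\subset\mathbb R^d$, let
$$F_C(\mathcal A)=\frac1n\sum_{x\in\mathcal V}\Big(\|x\|^2-\min_{c\in\mathcal A\cup\{0\}}\|x-c\|^2\Big).$$
We use unit vectors, squared Euclidean distance and a phantom exemplar at the origin. Every data point is both a candidate exemplar and an unweighted term of the sum.

**Active set selection in GPs.** With kernel $\mathcal K(x,x')=\exp(-\|x-x'\|^2)$ and unit observation noise, the information gain is
$$F_H(\mathcal A)=\tfrac12\ln\det(I+\mathcal K_{\mathcal A\mathcal A}).$$

## 4. Two versions of StreamGreedy

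Both versions start with $\mathcal A_k=\{b_1,\dots,b_k\}$. When an element $e$ outside the current set $\mathcal A$ arrives, they compute
$$\gamma(\mathcal A,e)=\max_{s\in\mathcal A}F(\mathcal A-s+e)-F(\mathcal A).$$

- The **eager rule** makes a maximizing exchange if $\gamma(\mathcal A,e)>0$.
- The **threshold rule** makes a maximizing exchange if $\gamma(\mathcal A,e)\ge\eta$, where $\eta>0$.

We write $\mathcal A_t$ for the set held after step $t$ and $\mathcal A^{(p)}=\mathcal A_{pn}$ for the set held after pass $p$, with $\mathcal A^{(0)}=\mathcal A_k$.

Equation (4.3) and Algorithm 1 of Gomes & Krause specify the eager rule, halted once more than $\rho$ consecutive steps each gain at most $\eta$. They leave ties unspecified, and no ties arise in our lower bounds. In our setting, their Theorem 4 asserts that if $F\le B$, then
$$F(\mathcal A^{(p)})\ge\tfrac12\mathrm{OPT}-k\eta\qquad\text{for all }p\ge B/\eta.\tag{4.1}$$
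Its proof assumes that the set changes only when the gain is at least $\eta$, which is the threshold rule. Buschjäger et al. (2020) also state the algorithm in that form.

## 5. Theoretical analysis

All proofs are in the Appendix.

**The eager rule.** We begin with two elementary guarantees.

**Proposition 1.** *Under the eager rule, $F(\mathcal A^{(1)})\ge\max\{k/n,1/k\}\,\mathrm{OPT}$. Moreover, $F(\mathcal A^{(p)})\ge\mathrm{OPT}/2$ for $p\ge\binom nk$.*

The first ratio is also guaranteed by the better of a random $k$-set (in expectation) and the best singleton. The second allows enough passes for exhaustive search. Our first theorem shows that both are close to the truth.

**Theorem 2.** *Let $r\ge1$ and $m,g\ge2$ be integers, let $k=r+m$, and let $0<\delta\le1$. There are a weighted coverage function on $n=k(r+2)+m(g^2+g+2)$ elements and a stream order such that $kr\le\mathrm{OPT}\le F(\mathcal V)\le k(r+2)$, while under the eager rule*
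$$F(\mathcal A^{(p)})\le(1+\delta)k\qquad\text{for all }p\le g^{m-1}.$$
*The exchanges in these passes gain less than $\delta/2$ in total.*

For example, take $r=m=10$, $g=2$ and $\delta=1$, so that $k=20$ and $n=320$. With $\eta=1$ and $B=240$, statement (4.1) promises value at least $80$ after $240$ passes. The eager rule has value at most $40$ after $512$ passes. If the stopping test is used, it halts in its second pass, again with value at most $40$. Thus (4.1) is false for the algorithm as printed, and removing the stopping test does not repair it.

Let $R(n,k,p)$ be the infimum of $F(\mathcal A^{(p)})/\mathrm{OPT}$ under the eager rule, over all monotonic submodular functions and orders.

**Corollary 3.** *Suppose $n/k\to\infty$ and $n\le k^2/2$. Then*
$$R(n,k,p)=(1+o(1))\,\frac kn\qquad\text{uniformly for }1\le p\le(n/k)^{k/7},$$
*whereas $R(n,k,p)\ge1/2$ for $p\ge(en/k)^k$.*

In this range, any fixed positive ratio up to $1/2$ therefore takes $(n/k)^{\Theta(k)}$ passes in the worst case.

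**Learning objectives.** The geometry of the objectives in Section 3 does not prevent stalling.

**Theorem 4.** *For each $k\ge4$ there are ordered data sets, of size and dimension polynomial in $k$, on which the eager rule satisfies the following for all $p\le2^{\lceil k/2\rceil-1}$.*

*(a) For exemplar clustering of unit vectors, $F_C(\mathcal A^{(p)})\le3\,\mathrm{OPT}/k$.*

*(b) For information gain, $F_H(\mathcal A^{(p)})\le1+\ln(1+k)$, while $\mathrm{OPT}\ge k/4$.*

Both bounds are tight up to constant factors. For (a) this follows from Proposition 1. For (b), *every* $k$-set has value at least $\frac12\ln(1+k)$, since $\det(I+\mathcal K_{\mathcal A\mathcal A})\ge1+\operatorname{tr}\mathcal K_{\mathcal A\mathcal A}$.

**The threshold rule.** The stalls above are driven by very small gains, which a threshold excludes. Define
$$\theta=\frac{k\eta}{\mathrm{OPT}},\qquad c(\alpha)=\int_0^\alpha\frac{x\,dx}{1-2x}=\frac14\ln\frac1{1-2\alpha}-\frac\alpha2 .$$

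**Theorem 5.** *Fix $0<\alpha<1/2$. Let $P$ be the least $p$ such that $F(\mathcal A^{(p)})\ge\alpha\,\mathrm{OPT}$ under the threshold rule.*

*(a) Every instance with $\theta\le1/2-\alpha$ has $P\le c(\alpha)/\theta+O_\alpha(\theta^{-1/2})$.*

*(b) For every $\delta>0$ there are $k_0$ and $\theta_0>0$ such that, for all $k\ge k_0$ and $0<\theta\le\theta_0$, some weighted coverage instance with these parameters has $F(\mathcal V)=\mathrm{OPT}$ and $P\ge(1-\delta)c(\alpha)/\theta$.*

When $B=\mathrm{OPT}$, the bound in (4.1) is $k/\theta$ passes. Theorem 5 replaces $k$ by $c(\alpha)$, which is about $0.35$ for $\alpha=0.45$, and shows that no smaller constant is possible.

## 6. Related Work

The closest lower bound is the one-pass example of Badanidiyuru et al. (2014). The idea of presenting a valuable element just when the current set makes it redundant comes from that example. To sustain the effect, we must make the algorithm accept and discard the same few elements in every pass, although its value strictly increases. We know of no earlier multi-pass lower bound for StreamGreedy.

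Exponentially long local search is well known (Schäffer & Yannakakis, 1991), also for single-swap clustering (Brauer, 2017). Our counter is in the spirit of the path-structured constraints of Kaznatcheev et al. (2020). Those results concern the time to reach a local optimum, whereas ours concern the time to reach any constant approximation. Awerbuch et al. (2008) found a related contrast in congestion games, between exact best responses and moves that require a minimum improvement.

The factor $1/2$ for local optima is due to Nemhauser et al. (1978). Our upper bounds adapt a standard analysis of streaming exchanges, which bounds the value of all accepted elements together (Chakrabarti & Kale, 2015; Buchbinder et al., 2015; Chekuri et al., 2015). The main new content of Theorem 5 is the matching construction. Its schedule borrows most-recently-used eviction from paging.

Our lower bounds are specific to StreamGreedy. Sieve-Streaming obtains $1/2-\varepsilon$ in one pass by storing more elements (Badanidiyuru et al., 2014). Huang et al. (2020) obtain $p/(2p+2)$ in $p$ passes with a different exchange test that changes between passes.

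## 7. Conclusions

On worst-case cyclic streams, the improvement threshold in StreamGreedy has to govern the exchanges themselves. If it governs only termination, exponentially many passes can be asymptotically no better than one. If it governs the exchanges, the number of passes needed for a fixed ratio below $1/2$ is asymptotically $c(\alpha)/\theta$, for large $k$ and small $\theta$.

Our exponential examples use adversarial orders and very finely tuned values, and the geometric ones have high dimension. They do not conflict with the fast convergence that Gomes & Krause observed on real data. We have not treated fixed dimension or their variance reduction objective.

## Appendix: Proofs

**Lemma 6.** *If $|\mathcal A|=k$ and $e\notin\mathcal A$, then $F(e\mid\mathcal A)\le\gamma(\mathcal A,e)+F(\mathcal A)/k$.*

*Proof.* By submodularity, $\sum_{s\in\mathcal A}F(s\mid\mathcal A-s)\le F(\mathcal A)$. For the $s$ with the smallest term,
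$$\gamma(\mathcal A,e)\ge F(e\mid\mathcal A-s)-F(s\mid\mathcal A-s)\ge F(e\mid\mathcal A)-F(\mathcal A)/k.\qquad\square$$

*Proof of Proposition 1.* Under the eager rule, $\gamma(\mathcal A_{t-1},b_t)\le F(\mathcal A_t)-F(\mathcal A_{t-1})$. Submodularity and Lemma 6 give
$$F(\mathcal V)\le F(\mathcal A_k)+\sum_{t=k+1}^nF(b_t\mid\mathcal A_{t-1})\le F(\mathcal A_n)+\frac{n-k}kF(\mathcal A_n)=\frac nkF(\mathcal A_n).$$
Once the best singleton has arrived, the current value is at least its value, which is at least $\mathrm{OPT}/k$.

The algorithm never returns to a set it has left, so one of the first $\binom nk$ passes makes no exchange. For the set $\mathcal A$ held in that pass, Lemma 6 gives $F(e\mid\mathcal A)\le F(\mathcal A)/k$ for all $e$. Hence $\mathrm{OPT}\le2F(\mathcal A)$. $\square$

### A counter that runs once per pass

Fix integers $r\ge1$ and $m,g,L\ge2$, and put $q=g^2+g+2$, which is even. There are $k=r+m$ *slots*:

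- $r$ *wheels*, each with states $1,\dots,L$;
- $m$ *gears*, each with states $\mathbb Z_q$.

Every slot also has a starting state $\star$. An element is a pair (slot, state), and a *transversal* is a set with one element from each slot. The elements are ordered as follows.

1. The $k$ starting elements.
2. For $i=m,m-1,\dots,2$, the states $0,1,\dots,q-1$ of gear $i$.
3. The odd states of gear 1, in increasing order.
4. State 1 of wheels $1,\dots,r$.
5. The even states of gear 1.
6. For $j=2,\dots,L$, state $j$ of wheels $1,\dots,r$.

Given a function $\Phi$ on transversals, the *slot process* begins with the starting elements and cycles through this order. An arriving element replaces the held element of its own slot exactly when this lowers $\Phi$.

**Lemma 7.** *There is a function $\Phi=\sum_{u<v}\phi_{uv}$, where $\phi_{uv}\ge0$ depends only on the states of slots $u$ and $v$, such that the following hold in each of the first $g^{m-1}$ passes. No comparison between distinct transversals is a tie, and every wheel element other than a starting element is accepted when it arrives.*

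*Proof.* Let $y_1,\dots,y_r$ be the wheel states and $z_1,\dots,z_m$ the gear states. In formulas, read $\star$ as $L$ for a wheel and as $0$ for a gear. Put $z_{m+1}=1$, $g_1=2$, and $g_i=g$ for $i\ge2$. Define the *lags*
$$\ell_i=(g_iz_{i+1}-z_i)\bmod q\ \in\{0,\dots,q-1\},\qquad i=1,\dots,m.$$
Call a transversal *legal* if $\ell_i\le g_i$ for all $i$. Let $\psi(z,y)=L-y$ for even $z$, and $\psi(z,y)=y-1$ for odd $z$. With $w_i=rL(g+1)^{i-1}$, set
$$\Phi=\sum_{i=1}^r\psi(z_1,y_i)+\sum_{i=1}^mw_i\ell_i+W\cdot\#\{i:\ell_i>g_i\}+W'\cdot\#\{\text{slots in state }\star\}.$$
Here $W$ exceeds the largest possible total of the first two terms, and $W'$ exceeds that of the first three. Each summand involves at most two slots, so $\Phi$ has the required form.

A slot never returns to $\star$. From a legal transversal, a slot that has left $\star$ never makes an illegal move. We now classify the legal moves $z_i\to z_i+d$. We may represent $d$ by the decrease in $\ell_i$, so that $0<|d|\le g_i$.

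*Gear $i\ge2$.* Let $\ell'_{i-1}$ be the new value of $\ell_{i-1}$. The number $\ell_{i-1}+g_{i-1}d-\ell'_{i-1}$ is a multiple of $q$ with absolute value at most $g^2+g$, so it is zero. Hence $d=\pm1$. The change in $\Phi$ is $-d(w_i-g_{i-1}w_{i-1})$, which has the sign of $-d$. The only improving move is therefore to *advance* by one. It is legal exactly when $\ell_i\ge1$ and $\ell_{i-1}=0$. It lowers $\ell_i$ by one and sets $\ell_{i-1}=g_{i-1}$.

*Gear 1.* The term $w_1\ell_1$ changes by $-dw_1$, and the wheel terms change by at most $r(L-1)<w_1$ in total. So the change in $\Phi$ again has the sign of $-d$.

Let $\Lambda=\sum_{i\ge2}g^{i-2}\ell_i$. An advance of gear 2 lowers $\Lambda$ by one, and an advance of a higher gear preserves it. Suppose a pass starts at a legal transversal with $\ell_1=0$, all $y_i=L$ and $\Lambda>0$. Then $z_1$ is even, and the pass proceeds as follows.

- In part 2, let $i\ge2$ be least with $\ell_i>0$. Gears $i,i-1,\dots,2$ advance in turn, each once. Now $\ell_1=2$, and $\Lambda$ has dropped by one.
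- In part 3, the only legal move to an odd state has $d=1$. It is taken, after which no other odd state is legal.
- In part 4, $z_1$ is odd, so every wheel moves from $L$ to $1$.
- In part 5, the only improving move has $d=1$. It is taken, which restores $\ell_1=0$.
- In part 6, $z_1$ is even, so every wheel accepts $2,\dots,L$ in turn.

This description also covers the first pass. There each slot leaves $\star$ at its first opportunity: gears $i\ge2$ move to $0$, which does not change how they are read, and gear 1 and the wheels move to $1$.

Initially $\ell_m=g$ and the other lags are zero, so $\Lambda=g^{m-1}$. Induction on the passes proves the lemma. $\square$

### The eager rule

*Proof of Theorem 2.* Apply Lemma 7 with $L=k$. Add elements $o_1,\dots,o_k$, placing $o_j$ immediately after the wheel elements of state $j$. The number of elements is $r(k+1)+m(q+1)+k=k(r+2)+mq$. Put $a=\delta/2$ and create three kinds of features.

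- *Unit features.* For each wheel $i$ and each $j\le k$, a feature of weight 1 is covered by state $j$ of wheel $i$ and by $o_j$. The starting element of a wheel covers the same unit feature as its state $k$.
- *Anchors.* Each slot has a feature covered by exactly its own elements. Its weight is $a$ for a wheel and $1+a$ for a gear.
- *Penalty features.* For elements $e,e'$ of slots $u<v$, a feature of weight $\varepsilon\phi_{uv}(e,e')$ is covered by all elements of these two slots except $e$ and $e'$. Choose $\varepsilon>0$ so that these features have total weight $\zeta<a$.

A transversal misses the penalty feature of $(e,e')$ exactly when it contains both elements. Every transversal therefore satisfies
$$F(\mathcal A)=k(1+a)+\zeta-\varepsilon\Phi(\mathcal A)\ \in\ [\,k(1+a),\ k(1+a)+\zeta\,].\tag{A.1}$$

We show by induction that the eager rule follows the slot process. Suppose a slot element arrives. Exchanging it for the element of a different slot loses weight at least $1+a$ and gains at most $1+\zeta$, so $F$ decreases. By (A.1), the exchange within its own slot improves $F$ exactly when it lowers $\Phi$.

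When $o_j$ arrives, every wheel is in state $j$ by Lemma 7. So $o_j$ covers nothing new, and any exchange loses an anchor. It is rejected.

The bounds on the value and the total gain now follow from (A.1). Finally, $F(\{o_1,\dots,o_k\})=kr$ and $F(\mathcal V)=kr+m+ka+\zeta\le k(r+2)$. $\square$

*Proof of Corollary 3.* Proposition 1 and $\binom nk\le(en/k)^k$ give both lower bounds on $R$. For the upper bound, put $s=n/k$ and apply Theorem 2 with
$$g=\lfloor s^{1/3}\rfloor,\qquad r=\lfloor s\rfloor-(g^2+g+4),\qquad m=k-r\ge k/2,\qquad\delta=1/s.$$
The instance has at most $k\lfloor s\rfloor\le n$ elements. Pad the end of the order with elements that cover nothing, which are always rejected. The ratio is at most $(1+\delta)/r=(1+o(1))/s$ for $g^{m-1}$ passes. For large $s$ we have $g^{m-1}\ge g^{k/2-1}\ge s^{k/7}$. $\square$

### Learning objectives

In both parts, let $r=\lfloor k/2\rfloor$, $m=\lceil k/2\rceil$ and $g=2$.

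*Proof of Theorem 4(a).* Let $G$ be the function constructed for Theorem 2 with $\delta=1/16$. Its element set $E$ and feature set $U$ have size polynomial in $k$. Its weights $\omega_u$ are at most 2, and its anchors have weight at least $a=1/32$.

We create one point for each element of $E$, and $N$ *client* points for each feature. Define a symmetric matrix $Z$ indexed by the points. If $e\in E$ covers $u$ and $v$ is a client of $u$, set $Z_{ev}=Z_{ve}=N^{-2/3}\omega_u$. All other entries are zero. Choose $N$ polynomial in $k$ so that
$$8|E||U|N^{-1/3}<1,\qquad N^{-1/3}\le\delta,\qquad 2|E|<aN.$$

The first condition gives $\|Z\|_F<1$. With $J$ the all-ones matrix, $(I+J+Z)/2$ is then positive definite with unit diagonal. Take it as the Gram matrix of the points. Distinct points $v,v'$ have squared distance $1-Z_{vv'}$, so every nonempty $\mathcal A$ satisfies
$$nF_C(\mathcal A)=|\mathcal A|+\sum_{v\notin\mathcal A}\max_{c\in\mathcal A}Z_{vc}.$$
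For $\mathcal A\subseteq E$, this equals $|\mathcal A|+N^{1/3}G(\mathcal A)$.

Stream $E$ in its original order, followed by the clients. Exchanges within $E$ are ranked exactly as under $G$. Exchanging a member of a transversal for a client loses an anchor, so it changes $nF_C$ by at most $-aN^{1/3}+2|E|N^{-2/3}<0$. The run is therefore that of Theorem 2, and its ratio is at most
$$\frac{k+N^{1/3}(1+\delta)k}{N^{1/3}kr}\le\frac9{8r}\le\frac3k.\qquad\square$$

*Proof of Theorem 4(b).* We first build points for which the exchanges offered within a slot are neutral and all others are harmful. We then perturb the kernel by $\Phi$.

We use Schoenberg's (1935) criterion. A symmetric matrix $D$ with zero diagonal is the matrix of squared distances of affinely independent points if and only if $c^\top Dc<0$ for all $c\ne0$ with $\sum_ec_e=0$. This condition is preserved by small perturbations.

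*The points.* Apply Lemma 7 with $L=k(2k^3+1)$. Give state $j$ of wheel $i$ the position $t=(j-1)r+i$ on the cycle $\mathbb Z_{rL}$, reading $\star$ as $L$. Write $|t-t'|$ for distance on this cycle. For two wheel elements, set
$$D_{ee'}=\frac1k\left(\mathbf 1[e\ne e']+\mathbf 1[\text{slots differ}]+\frac{(|t_e-t_{e'}|-r)_+}{4r^2}\right).$$
For two gear elements, use the same formula without the last term.

We check the criterion within each group. For $c$ with sum zero, the first indicator contributes $-\|c\|^2$ to $k\,c^\top Dc$, and the second contributes at most zero. For the last term, write $(x-r)_+=x-r+(r-x)_+$ and treat the three parts separately.

- Cycle distance contributes at most zero, since it is half the squared $L^2$ distance between indicators of half-circles.
- The constant contributes zero.
- The matrix $(r-|t_e-t_{e'}|)_+$ has row sums at most $2r^2$, since at most two elements share a position. It contributes at most $2r^2\|c\|^2$ before division by $4r^2$.

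Hence $k\,c^\top Dc\le-\|c\|^2/2$.

Each group is thus affinely independent, and so lies on a sphere. Place the groups in orthogonal subspaces with both spheres centered at the origin. Then translate one group far along a further orthogonal axis. The union is affinely independent, and all wheel–gear pairs have the same kernel value $\chi$, with $0<\chi<\beta:=\exp(-2/k)$.

*The unperturbed exchanges.* For $u,v\ge1$ with $u+v=k$, let $M_{u,v}$ be the matrix indexed by groups of sizes $u$ and $v$ that has diagonal $2$, other entries $\beta$ within a group, and entries $\chi$ across groups. Put $\mu=2-\beta$. Then $M_{u,v}=\mu I+YQY^\top$, where the columns of $Y$ are the group indicators and $Q=\begin{pmatrix}\beta&\chi\\\chi&\beta\end{pmatrix}$. Consequently,
$$\det M_{u,v}=\mu^{k-2}\big(\mu^2+\mu\beta k+(\beta^2-\chi^2)uv\big),$$
$$M_{u,v}^{-1}=\mu^{-1}I-\mu^{-2}Y\big(Q^{-1}+\mu^{-1}Y^\top Y\big)^{-1}Y^\top.$$
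The determinant is maximized by $M:=M_{r,m}$. The matrix $Q^{-1}+\mu^{-1}Y^\top Y$ is $2\times2$ and positive definite with negative off-diagonal entries, so its inverse is entrywise positive. All off-diagonal entries of $M_{u,v}^{-1}$ are therefore negative.

In the slot process, the held wheel elements occupy $r$ consecutive positions. An arriving wheel element has either the next position or, if it is a starting element, an occupied one. So the last term of $D$ vanishes among the held and arriving elements. It follows that $I+\mathcal K_{\mathcal A\mathcal A}=M$ both before and after any offered exchange within a slot.

An exchange across slots leaves two elements in one slot. Its matrix is $M_{u,v}+X$ for some $u,v\ge1$, where $X$ raises one symmetric pair of entries from $\beta$ to $\exp(-1/k)$. By concavity of $\ln\det$,
$$\ln\det(M_{u,v}+X)\le\ln\det M_{u,v}+\operatorname{tr}(M_{u,v}^{-1}X)<\ln\det M.$$
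Such exchanges are strictly harmful.

*The values.* The matrix $M$ has $k-2$ eigenvalues equal to $\mu\le1+2/k$, and two that are at most $1+k$. So $\frac12\ln\det M<1+\ln(1+k)$.

On the other hand, take $k$ wheel elements at equally spaced positions. Their squared distances are at least $k^2/(2r)\ge k$, so their kernel values are at most $\exp(-k)\le1/(3k)$. All eigenvalues of their matrix $I+\mathcal K$ are then at least $5/3$, and their value is at least $\frac k2\ln\frac53>k/4$.

*The perturbation.* Index $M$ by slots. For elements $e,e'$ of slots $u<v$, add $-\varepsilon\phi_{uv}(e,e')/(M^{-1})_{uv}$ to their kernel value. For small $\varepsilon>0$, Schoenberg's criterion shows that the new kernel is still realized by Euclidean points. Every transversal whose matrix was $M$ now has
$$F_H(\mathcal A)=\tfrac12\ln\det M-\varepsilon\Phi(\mathcal A)+O(\varepsilon^2).$$
There are finitely many comparisons, and Lemma 7 excludes ties. For small enough $\varepsilon$, the eager rule therefore follows the slot process, and the strict inequalities above persist. $\square$

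### The threshold rule

*Proof of Theorem 5(a).* Scale so that $\mathrm{OPT}=1$ and $\theta=k\eta$. Let $x_p=F(\mathcal A^{(p)})$ and $\Delta_p=x_p-x_{p-1}$. Pass $p$ makes at most $\Delta_p/\eta$ exchanges. Let $\mathcal U$ consist of $\mathcal A^{(p-1)}$ and all elements accepted in that pass. Submodularity and Lemma 6, summed over these exchanges, give
$$F(\mathcal U)\le x_{p-1}+\Delta_p+\frac{\Delta_p}{\eta}\cdot\frac{x_p}k=x_p+\frac{x_p\Delta_p}\theta.$$
Every $e\notin\mathcal U$ was rejected while a subset of $\mathcal U$ was held, so $F(e\mid\mathcal U)\le\eta+x_p/k$. Adding an optimal set to $\mathcal U$ yields
$$1\le2x_p+\theta+x_p\Delta_p/\theta.$$

Let $h(x)=x/(1-\theta-2x)$, which is increasing on $[0,\alpha]$. We have shown that $h(x_p)\Delta_p\ge\theta$ whenever $x_p<\alpha$. At most $\alpha/\sqrt\theta$ such passes have $\Delta_p>\sqrt\theta$. Each of the others satisfies
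$$\theta\le h(x_{p-1})\Delta_p+\sqrt\theta\,\big(h(x_p)-h(x_{p-1})\big).$$
These right-hand sides sum to at most $\int_0^\alpha h+\sqrt\theta\,h(\alpha)$. Therefore
$$P\le1+\frac1\theta\int_0^\alpha h+\frac{\alpha+h(\alpha)}{\sqrt\theta}.$$
Finally, $\int_0^\alpha h=c(\alpha)+O_\alpha(\theta)$ and $h(\alpha)=O_\alpha(1)$. $\square$

*Proof of Theorem 5(b).* We describe a schedule of exchanges, and then build an instance on which the algorithm follows it.

Let $L=C_0^2$ for a large integer $C_0$, and put $\xi_C=C/(L+C)$. Let $C_1$ be the largest integer with $\xi_{C_1}\le\alpha-2/L$. For large $L$ we have $C_0<C_1<L$. Set $\tau=(1+1/L)\theta$ and $\eta=\tau/k$. We fix $L$ first, and then take $k$ large and $\tau$ small in terms of $L$. In particular, $(L+1)\tau$ is smaller than $1/L$ and than every $\xi_{C+1}-\xi_C$ with $C_0\le C<C_1$.

*The schedule.* There are $L$ *cells*, visited in the order $1,\dots,L$ in each pass. Each of $k$ slots sits in a cell and has a *level*, initially $\xi_{C_0}$. The schedule consists of epochs $C=C_0,\dots,C_1-1$. In epoch $C$, slot $i$ belongs to *frame* $\lceil iC/k\rceil$, so each frame has between $k/C-1$ and $k/C+1$ slots. To *load* a frame is to move its slots, one at a time, into the cell being visited, which must be empty. Each move raises the slot's level by $\tau$.

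The schedule is built from the two operations below. Between operations, all levels are equal, the frames occupy cyclically consecutive cells in order, and the next visit is to the cell just after them. Initially the frames occupy the last $C_0$ cells. In describing an operation, we number the cells from the start of the occupied block.

- A *round* consists of $C$ turns. In a turn, the frame in cell $C$ is loaded successively into cells $C+1,\dots,L$. Then cells $1,\dots,C-1$ are visited without any move. The moved frame is now at the start of the block, and we renumber the cells. After $C$ turns the frames are back in order. A round takes $C(L-1)$ visits and raises every level by $(L-C)\tau$.
- A *regrouping* opens each epoch $C>C_0$. The old frames occupy cells $1,\dots,C-1$. For $j=1,\dots,C$, new frame $j$ is loaded into cell $C-1+j$ modulo $L$. Every level rises by $\tau$.

The cells used in a regrouping are empty when needed. Old frame $j'$ has been vacated once new frames $1,\dots,j'+1$ are loaded, because $j'/(C-1)\le(j'+1)/C$. Its cell is needed only for $j=j'+L-C+1\ge j'+2$.

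Epoch $C$ performs rounds until the common level is at least $\xi_{C+1}$. Throughout epoch $C$, the following hold.

1. All levels lie in $[\xi_C,\xi_{C+1}+L\tau]$, and any two differ by at most $L\tau$. In particular, they are at most $\alpha-1/L<1/2$.
2. The slots in any one cell came from a single load, counting the initial placement of a frame as a load.
3. A visited cell holds a complete frame once the load at that visit, if there is one, is finished.

*The function.* Make each cell a cube with uniform measure of total mass $1/L$. It has one coordinate for each load into it, and one extra coordinate.

For each load and each slot in it, create an element called a *piece*. If the load gives the slot level $x$, the piece covers a slab of measure $x/k$, defined by an interval in that load's coordinate. Pieces of the same load use disjoint intervals. They fit, because the fraction of the cell they require is at most
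$$L\Big(\frac1C+\frac1k\Big)(\xi_{C+1}+L\tau).$$
As $k\to\infty$ and $\tau\to0$, this tends to $\frac{L(C+1)}{C(L+C+1)}$, which is less than 1 since $L<C(C+1)$.

Next create $k$ *targets*, distributed among the cells as evenly as possible. The targets of a cell partition it into equal slabs along its extra coordinate. Each such slab has measure at most $1/(k-L)$.

Finally, give each slot a separate anchor of measure $1/(Lk)$, covered by all pieces of that slot. Each target covers its own $1/k$ share of every anchor.

Let $F$ be the measure covered. The targets cover everything, so $\mathrm{OPT}=F(\mathcal V)=1+1/L$ and $k\eta/\mathrm{OPT}=\theta$.

*The stream.* The $k$ initial pieces come first. Then, for each cell in turn, we list its other pieces in the order in which the schedule uses them, followed by its targets.

*The run.* Suppose the algorithm has followed the schedule so far, and the current epoch is $C$. By property 2, the slabs of the held pieces are disjoint. An arriving element $e$ that is not held is of one of two kinds.

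First, $e$ may be a piece that was used earlier or is scheduled now. Its level is at most $\tau$ above the current level of its slot. An exchange with a different slot loses an anchor, so by property 1 it gains at most $((L+1)\tau-1/L)/k<0$. An exchange within its own slot has negative gain if $e$ was used earlier, and gains exactly $\tau/k=\eta$ if $e$ is scheduled now. So the algorithm acts as scheduled.

Second, $e$ may be a target, or a piece scheduled for a later pass. By the stream order and property 3, its cell holds a complete frame. After any one held piece is removed, the fraction of this cell still covered is at least
$$\Big(\frac kC-2\Big)\frac{L\xi_C}k\ge1-\xi_C-\frac Lk,$$
where we used $L\xi_C/C=1-\xi_C$. The slab of $e$ uses a different coordinate from that frame, so at most a fraction $\xi_C+L/k$ of it is uncovered. The removed slab has measure at least $\xi_C/k$.

If $e$ is a piece, $k$ times the gain is therefore at most
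$$\tfrac12(\xi_C+L/k)-\xi_C.$$
If $e$ is a target, the exchange also loses all but a $1/k$ share of an anchor, and $k$ times the gain is at most
$$\frac k{k-L}\Big(\xi_C+\frac Lk\Big)-\xi_C-\frac{1-1/k}L.$$
Both bounds are negative for large $k$, so $e$ is rejected.

*The number of passes.* The algorithm thus follows the whole schedule. By property 1, its value remains at most $(\alpha-1/L)+1/L<\alpha\,\mathrm{OPT}$. The rounds of epoch $C$ start at level at most $\xi_C+(L+1)\tau$, so there are at least
$$\frac{\xi_{C+1}-\xi_C-(L+1)\tau}{(L-C)\tau}$$
of them. Each takes $C(L-1)$ visits, and a pass has $L$ visits. Since $C/(L-C)=\xi_C/(1-2\xi_C)$, we obtain
$$P\ge\frac{1-1/L}{(1+1/L)\,\theta}\sum_{C=C_0}^{C_1-1}\frac{\xi_C}{1-2\xi_C}(\xi_{C+1}-\xi_C)-O_L(1).$$
As $L\to\infty$, we have $\xi_{C_0}\to0$ and $\xi_{C_1}\to\alpha$, and the mesh is at most $1/L$. The sum therefore tends to $c(\alpha)$. Choosing $L$ large, and then $k_0$ large and $\theta_0$ small, completes the proof. $\square$
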